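# Near-Minimax Convergence Rate of Multiple Kernel Learning with Arbitrary Kernels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple kernel learning (MKL) with $M$ arbitrary kernels on an arbitrary fixed design, under Gaussian noise. Our benchmark is the minimax risk over the block-$\ell_1$ ball for the given kernels and design. We construct a polynomial-time estimator whose risk exceeds this benchmark by a factor of at most $O(\log\log M)$. The factor does not depend on the sample size, the ranks and spectra of the kernels, or their correlations. Efficient guarantees of this kind were known for a single kernel and, with a logarithmic factor, for kernels of rank one. We also show that the benchmark is at most $O(\sqrt{\log M})$ times the minimax risk for the hardest known combination of the kernels, and that this bound is sharp.

## 1 Introduction

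*Multiple kernel learning* (MKL) fits a function together with a convex combination of $M$ base kernels (Lanckriet et al., 2004). Its hypothesis class is the *block-$\ell_1$ ball*, in which the RKHS norms of the $M$ components have a bounded sum (Bach et al., 2004).

There are two main kinds of guarantee for this class. Bounds of order $\sqrt{\log(M)/n}$ hold for all bounded kernels (Cortes et al., 2010), but can be far from the best rate for a particular family. Faster rates have been proved under sparsity, spectral decay and incoherence conditions (Koltchinskii and Yuan, 2010; Raskutti et al., 2012; Suzuki and Sugiyama, 2013). Incoherence fails for many common families, such as Gaussian kernels with similar bandwidths.

This leaves a basic question: *can an efficient method nearly attain the minimax risk for every family of kernels?* Least squares over a convex set can be badly suboptimal, even for one ellipsoid (Zhang, 2013; Chatterjee, 2014; Prasadan and Neykov, 2024). Neykov (2023) gave a rate-optimal estimator for every convex set, but it uses packings of exponential size.

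Efficient methods are known at the two extremes of the problem. One kernel gives an ellipsoid, for which linear estimators suffice (Pinsker, 1980). Up to logarithms, this extends to ellitopes (Juditsky and Nemirovski, 2018) and certain bodies of type 2 (Neykov, 2025). Kernels of rank one give $\ell_1$-constrained linear regression. There, Zhang (2013) came within a logarithmic factor for every design by removing a subspace before applying least squares; see also arXiv:2612.45530. Neykov (2026) treats balls of symmetric norms.

The MKL class is a convex hull of $M$ ellipsoids. In general it has infinitely many extreme points and no permutation symmetry, and its type-2 constant can be as large as $\sqrt M$. To our knowledge, the question has been open for this class.

We prove the following three results.

- For every family of kernels and every design, a polynomial-time estimator attains the minimax risk up to a factor $O(\log\log M)$.
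- Kernels of large rank can make the local Gaussian width exceed the minimax risk by a factor of order $\sqrt{\log M}$. The usual analysis of least squares therefore cannot give the first result. Our estimator instead learns the kernel weights from bias-corrected quadratic statistics.
- Not knowing the kernel weights increases the minimax risk by a factor of at most $O(\sqrt{\log M})$, and this is sharp.

## 2 Preliminaries

### 2.1 Formulation

Let $x_1,\dots,x_n$ be fixed inputs and let $k_1,\dots,k_M$ be positive semidefinite kernels with RKHSs $\mathcal H_m$ and Gram matrices $G_m$. Writing $\theta=(f(x_i))_{i\le n}$ for the unknown regression function, we observe
$$Y\sim N(\theta,\sigma^2I_n),$$
where $\sigma>0$ is known. The functions $f=\sum_m f_m$ with $\sum_m\|f_m\|_{\mathcal H_m}\le1$ correspond to
$$\mathcal K=\Big\{\sum_m G_m^{1/2}z_m:\ \sum_m\|z_m\|\le1\Big\}=\operatorname{conv}\bigcup_m\mathcal E(G_m).$$
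Here $\mathcal E(G)=G^{1/2}\mathbb B$ and $\mathbb B$ is the Euclidean unit ball. Other radii are obtained by rescaling the kernels. Our benchmark is
$$\mathfrak R=\mathfrak R(\mathcal K)=\inf_{\hat\theta}\sup_{\theta\in\mathcal K}\mathrm E\|\hat\theta-\theta\|^2 .$$
Dividing by $n$ gives the usual empirical $L_2$ risk. We assume nothing further about the $G_m$.

### 2.2 Notations and Tools

Let $\Delta$ be the probability simplex in $\mathbb R^M$ and $\bar\Delta=\{q\ge0:\sum_m q_m\le1\}$. We write $G_p=\sum_m p_mG_m$, and similarly for other families of matrices. The $i$-th largest eigenvalue is $\mu_i(\cdot)$, with $\mu_i=0$ for $i>n$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A set is *$\delta$-separated* if its pairwise distances exceed $\delta$. The largest size of such a subset of $A$ is $\mathcal N(A,\delta)$. The Gaussian width is $w(A)=\mathrm E\sup_{x\in A}\langle\xi,x\rangle$, where $\xi$ is standard normal.

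We use Fano's inequality, Gaussian concentration and the following facts. For (T1)–(T3) see Vershynin (2018). Fact (T4) follows from Corollary 3.3 and Lemma 4.3 of Tropp (2012).

- **(T1)** If $Z_1,\dots,Z_N$ are $\rho$-Lipschitz functions of $\xi$, then $\mathrm E\max_jZ_j\le\max_j\mathrm EZ_j+\rho\sqrt{2\log N}$.
- **(T2)** $\delta\sqrt{\log\mathcal N(A,\delta)}\le Cw(A)$, and $w(LA)\le\|L\|w(A)$ for linear $L$.
- **(T3)** For symmetric $D_1,\dots,D_N$,
$$\mathrm E\max_j|\xi^\top D_j\xi-\operatorname{tr}D_j|\le C\sqrt{\log 2N}\max_j\|D_j\|_F+C\log(2N)\max_j\|D_j\|.$$
- **(T4)** For fixed symmetric $Z,D_i$, we have $\mathrm E\operatorname{tr}\exp(Z+\sum_i\xi_iD_i)\le\operatorname{tr}\exp(Z+\frac12\sum_iD_i^2)$.

Table 1 lists the parameters. The integer $H_0$ is a sufficiently large absolute constant, and the exponents are not optimized.

**Table 1: Parameters of the estimator.**

| Symbol | Meaning |
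|---|---|
| $d$ | Candidate value of $\mathfrak R/\sigma^2$, up to a constant |
| $H=\lceil\log M\rceil+H_0$ | Logarithmic size of the family |
| $T=H^3$ | Number of weight updates |
| $v=H^7$ | Noise variance of the auxiliary copies of the data |
| $h=H^{15}$ | Number of leading eigenvalues of each kernel |
| $\lambda=H\sqrt d$ | Block-$\ell_1$ regularization parameter |

## 3 Convergence Rate of Debiased MKL

We first define the estimator, which we call *debiased MKL*, and then state its risk bound.

### 3.1 The Estimator

Rescale the problem so that $\sigma=1/2$. If $\max_m\|G_m\|\le1$, output $0$.

Otherwise, generate independent copies $Y_0,Y_1,Y_2\sim N(\theta,I)$ and $Y_t',Y_t''\sim N(\theta,vI)$ for $t\le T$. This uses the cloning device of Nemirovski (2000). To obtain variances $v_j$, add to $Y$ jointly Gaussian vectors with covariance $(\operatorname{diag}(v_j)-\sigma^2\mathbf 1\mathbf 1^\top)\otimes I$. This matrix is positive semidefinite because $\sum_j1/v_j=3+2T/v\le\sigma^{-2}$.

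Run Steps 1–3 for each power of two $d\le2n$.

**Step 1 (splitting the spectra).** Let
$$F(p)=\sum_{i\le2d}\log\big(1+\mu_i(G_p)/d\big).$$
Start at the uniform vector $p_0\in\Delta$. Replace $p$ by $(1-\frac i{2d})p+\frac i{2d}e_m$ as long as some $i\le d$ and $m\le M$ increase $F$ by at least $1$. Since $G_p\preceq MG_{p_0}$, there are at most $2d\log M$ moves.

Let $E$ be the sum of the top-$d$ eigenspaces of $G_{p_0}$ and of the final $G_p$. Let $P$ be the projection onto $E^\perp$. Write $PG_mP=\sum_i\mu_{i,m}\phi_{i,m}\phi_{i,m}^\top$ with decreasing eigenvalues. Put $l=\min\{h,d\}$ and
$$A_m=\sum_{i\le l}\mu_{i,m}\phi_{i,m}\phi_{i,m}^\top,\qquad B_m=\frac1d\sum_{l<i\le d}\mu_{i,m}\phi_{i,m}\phi_{i,m}^\top .$$
The ranges of these matrices span a space $V\subset E^\perp$ with $\dim V\le Md$.

Let $\Lambda=\{x\in(2\sqrt l)^{-1}\mathbb Z^l:\|x\|\le1\}$ and
$$S_0=\Big\{2\sum_{i\le l}x_i\sqrt{\mu_{i,m}}\,\phi_{i,m}:x\in\Lambda,\ m\le M\Big\}.$$
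The grid $\Lambda$ is a $1/2$-net of the unit ball, and comparing volumes gives $|\Lambda|\le11^l$. Hence
$$\operatorname{conv}\bigcup_m\mathcal E(A_m)\subset\operatorname{conv}S_0\subset2P\mathcal K. \tag{1}$$
If $d\ge\log M$, set $\mathcal A=\operatorname{conv}\bigcup_m\mathcal E(A_m)$; the set $S_0$ is then used only in the analysis. If $d<\log M$, then $|S_0|\le M^4$. In that case compute a maximal $\sqrt d$-separated subset $S_1$ of $S_0$ and set $\mathcal A=\operatorname{conv}(\pm S_1)$.

**Step 2 (learning the weights).** Project all copies of the data onto $V$ and work in $V$. Define
$$\|b\|_B=\inf\Big\{\sum_m\|z_m\|:b=\sum_mB_m^{1/2}z_m\Big\},\qquad\|r\|_*=\max_m\|B_m^{1/2}r\|,$$
and $W_q=(I+B_q)^{-1}$. Let $\psi_q(y)=a+b$, where $(a,b)$ solves
$$\min_{a\in\mathcal A,\ b}\ \tfrac12(y-a-b)^\top W_q(y-a-b)+\lambda\|b\|_B. \tag{2}$$
The sum $a+b$ is unique. Its smoothed version is $\bar\psi_q(y)=\mathrm E\,\psi_q(y+\zeta)$, with $\zeta$ standard normal. The algorithm replaces each such expectation by an average over $T^2d^2\dim V$ fresh draws.

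Start with $q_1=p_0$. For $t=1,\dots,T$, put $W_t=W_{q_t}$, draw a standard normal $\omega_t$, and compute
$$O_t=W_t\big(Y_t'-\bar\psi_{q_t}(Y_0)\big)+\sqrt v\,(I-W_t^2)^{1/2}\omega_t,\qquad O_t'=Y_0-Y_t''.$$
The score of kernel $m$ is
$$\hat g_{t,m}=\big[O_t^\top B_mO_t-v\operatorname{tr}B_m\big]+\big[O_t'^\top W_tB_mW_tO_t'-(1+v)\operatorname{tr}(W_tB_mW_t)\big]. \tag{3}$$
Let $g_{t,m}$ be $\hat g_{t,m}$ clipped to $[0,\lambda^2]$. Update the weights multiplicatively (Freund and Schapire, 1997):
$$q_{t+1,m}\propto q_{t,m}\big(1+g_{t,m}/\lambda^2\big).$$

**Step 3 (refitting).** Draw a new standard normal $\zeta$ in $V$ and put $\psi_t=\psi_{q_t}(Y_0+\zeta)$. Let $\Pi_t$ project onto the eigenvectors of $B_{q_t}$ with eigenvalue above $1$. Form
$$\theta_V=\frac1T\sum_t\big[\psi_t+\Pi_t(P_VY_1-\psi_t)\big].$$
Project $\theta_V$ onto the ball of radius $\max_m\|PG_mP\|^{1/2}$ about $0$, and add $P_EY_1$. Call the result $\hat\theta_d$.

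The final estimator $\hat\theta$ is the candidate $\hat\theta_d$ that minimizes $\|Y_2-\hat\theta_d\|^2+d$.

### 3.2 Risk Bound

**Theorem 1.** *For all $n$, $M$, $\sigma>0$, all positive semidefinite $G_1,\dots,G_M$, and all $\theta\in\mathbb R^n$,*
$$\mathrm E\|\hat\theta-\theta\|^2\le C\Big(\operatorname{dist}(\theta,\mathcal K)^2+\mathfrak R\,\log\log(M+15)\Big).$$
*Computing $\hat\theta$ takes $\operatorname{poly}(n,M)$ arithmetic operations, Gaussian draws, eigendecompositions and second-order cone programs of polynomial size.*

For a bounded number of kernels, the estimator is therefore optimal up to a constant. The theorem covers additive models with dependent covariates, overlapping groups of features and families of bandwidths. The estimator does not need to know $\mathfrak R$.

The leading parts $A_m$ have low rank, and a bound on the local Gaussian width is enough to handle them. The main difficulty comes from the parts $B_m$, whose rank is unrestricted.

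**Proposition 2.** *Let $\sigma=1$, let $d$ be a sufficiently large power of two, and let $M=d^2$. There are kernels of rank at most $d$, with all nonzero eigenvalues above $d$, such that $\mathfrak R\le Cd$ and $w(\mathcal K\cap\mathbb B)\ge cd\sqrt{\log M}$.*

Projecting out $O(d)$ dimensions lowers this width by at most $O(\sqrt d)$. Discarding eigenvalues below $d$ does not change it. The excess comes from noise that adds up over many scales of the spectrum.

The trace terms in (3) remove the mean of this noise. The remaining fluctuations are small enough that very noisy copies of the data suffice for the scores. The fit (2), however, needs an accurate copy, so $Y_0$ is reused in every round. We show that this reuse can shift the conditional mean of the noise but barely reduces its conditional covariance. The second bracket in (3) measures the shift. The use of added noise to protect reused data comes from adaptive data analysis (Dwork et al., 2015).

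## 4 Statistical Cost of Learning the Kernel

We now compare $\mathfrak R$ with the risk of a learner who is told the kernel weights. By the Cauchy–Schwarz inequality, $\mathcal K=\bigcup_{p\in\Delta}\mathcal E(G_p)$. The worst-case risk of such a learner is therefore
$$\mathfrak R_1=\sup_{p\in\Delta}\mathfrak R(\mathcal E(G_p)).$$

**Theorem 3.** *For every family of kernels,*
$$\mathfrak R_1\le\mathfrak R\le C\sqrt{\log(2M)}\;\mathfrak R_1.$$
*For every $M\ge4$, some family satisfies $\mathfrak R\ge c\sqrt{\log M}\,\mathfrak R_1>0$.*

Thus any convergence rate that holds for all the combined kernels $G_p$ transfers to MKL at a cost of $\sqrt{\log M}$, without incoherence. Identical kernels attain the lower bound. Theorem 1 follows the actual value of $\mathfrak R$ throughout this range.

## 5 Conclusions

We analyzed MKL without conditions on the kernels or the design.

1. The minimax risk can be attained in polynomial time up to a factor $O(\log\log M)$.
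2. For kernels of large rank, the local Gaussian width can overestimate this risk by a factor of order $\sqrt{\log M}$.
3. The largest possible cost of not knowing the kernel weights is of order $\sqrt{\log M}$.

We have not shown that the factor $\log\log M$ is necessary. Our results concern fixed designs and Gaussian noise of known variance. Random designs and other noise distributions are left for future work.

## Appendix A: Proofs of the Theorems

Unless stated otherwise, $\sigma=1/2$. Call a set *$d$-small* if, for all $\delta\ge\sqrt d$ and $\alpha\ge1$, each of its $\delta$-separated subsets of diameter at most $\alpha\delta$ has at most $(2\alpha)^d$ points. Subsets of $d$-small sets are $d$-small.

We need five lemmas, which are proved in Appendices B and C.

**Lemma 4.** *There is an absolute constant $C_1$ such that the following hold for integers $d$.*

*(i) If $d\ge C_1\max\{1,\mathfrak R_1\}$, then $\mu_d(G_p)\le d$ for all $p\in\Delta$.*

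*(ii) If $d\ge C_1\max\{1,\mathfrak R\}$, then $L\mathcal K$ is $d$-small for every linear map with $\|L\|\le4$.*

We call $d$ *admissible* if it satisfies the condition in (ii). This implies the condition in (i).

**Lemma 5.** *If $\mu_d(G_p)\le d$ for all $p\in\Delta$, then $\mu_{i,m}\le Cd\min\{d/i,M\}$ for all $i\le d$ and all $m$.*

Summing over $i$, and using (T3) for the last inequality, we obtain
$$\|B_m\|\le C\min\{d/h,M\},\quad\|B_m\|_F^2\le Cd^2/h,\quad\operatorname{tr}B_m\le CHd,\quad\mathrm E\|\xi\|_*^2\le CHd. \tag{4}$$

**Lemma 6.** *Let $S\subset R\mathbb B$ be symmetric, with $|S|\le N$ and $N\ge2$. If $\mathcal C=\operatorname{conv}S$ is $d$-small, then for all $\rho>0$,*
$$w(\mathcal C\cap\rho\mathbb B)\le C\Big[\rho\sqrt d+d\log\Big(2+\frac{R^2\log N}{d^2}\Big)+\sqrt{d\log N}\Big].$$

The closest earlier estimate is due to Milman and Szarek (2000); see Proposition 5 of Artstein et al. (2004). It assumes a global entropy bound and has a cubed logarithm of the radius.

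**Lemma 7.** *Let $d$ be admissible.*

*(i) Fix $z\in V$ and let $\xi\sim N(0,2I)$ on $V$. There is $\Xi=\Xi(\xi)\ge0$ with $\mathrm E\Xi\le Cd\log H$ such that, for all $q\in\Delta$, $a\in\mathcal A$ and $b$, the vector $x=a+b-z$ satisfies*
$$\langle\xi,W_qx\rangle\le\tfrac14x^\top W_qx+\lambda\|b\|_B+\Xi.$$

*(ii) For standard normal $\xi$,*
$$\mathrm E\sup_{q\in\bar\Delta}\big[\xi^\top W_qB_qW_q\xi-\operatorname{tr}(W_qB_qW_q)\big]\le Cd.$$

The last lemma concerns the *ideal* algorithm, which uses $\bar\psi_q$ exactly. Let $\mathcal T=(O_t,O_t')_{t\le T}$ be its transcript. The weights $q_t$ are functions of the rounds before $t$. Let $\xi_0$ be the noise of $Y_0$ in $V$, and let $\Sigma=\operatorname{Cov}(\xi_0\mid\mathcal T)$.

**Lemma 8.** *Let $d$ be admissible. There is a $\mathcal T$-measurable $e'\ge0$ with $\mathrm Ee'\le Cd$ such that, for all $t$ and $m$,*
$$\operatorname{tr}(W_tB_mW_t\Sigma)\ge\operatorname{tr}(W_tB_mW_t)-e'.$$

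**Proof (Theorem 1).** The operation count follows from the description of the algorithm. Testing the two endpoints of a segment in the ellipsoid of largest radius gives
$$\mathfrak R\ge\mathfrak R_1\ge c\min\{1,\max_m\|G_m\|\}. \tag{5}$$
This settles the case where the output is $0$. Otherwise $\mathfrak R\ge c$, so the smallest admissible power of two satisfies $d\le C\mathfrak R$. Suppose for now that $d\le2n$. We first analyze the ideal algorithm.

*(a) Decomposition.* Let $\theta_0$ be the point of $\mathcal K$ nearest to $\theta$, and put $\varepsilon=\|\theta-\theta_0\|$. Write $P\theta_0=\sum_m(PG_mP)^{1/2}z_m$ with $\sum_m\|z_m\|\le1$. By Lemma 5, eigenvalues with index above $d$ are at most $Cd$. Together with (1), this gives
$$P\theta_0=a^*+b^*+c_0,\qquad a^*\in\mathcal A,\quad b^*=\sqrt d\sum_mB_m^{1/2}z_m,\quad\|c_0\|^2\le Cd.$$
Hence $P_V\theta=a^*+b^*+c^*$, and both $\|c^*\|^2$ and $\|(P-P_V)\theta\|^2$ are at most $C(d+\varepsilon^2)$. In (b)–(d) we write $\theta$ for $P_V\theta$.

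*(b) Basic inequality.* Let $\psi_t=a+b$ be the fit in Step 3. Put
$$\tilde u_t=\theta-\psi_t,\qquad\tilde r_t=W_t(Y_0+\zeta-\psi_t).$$
The optimality conditions of (2) give
$$\langle\tilde r_t,a^*-a\rangle\le0,\qquad\langle\tilde r_t,b\rangle=\lambda\|b\|_B,\qquad\|\tilde r_t\|_*\le\lambda.$$
Let $x=\psi_t-a^*-b^*$, so that $\tilde r_t=W_t(c^*-x+\xi_0+\zeta)$. Then
$$x^\top W_tx-\langle c^*,W_tx\rangle-\langle\xi_0+\zeta,W_tx\rangle=-\langle\tilde r_t,x\rangle\le\langle\tilde r_t,b^*\rangle-\lambda\|b\|_B.$$
Apply Lemma 7(i) with $z=a^*+b^*$, and use $\langle c^*,W_tx\rangle\le\frac14x^\top W_tx+\|c^*\|^2$. The terms $\lambda\|b\|_B$ cancel. Since $\tilde u_t=c^*-x$, we obtain
$$\tilde u_t^\top W_t\tilde u_t\le6\|c^*\|^2+4\Xi+4\langle\tilde r_t,b^*\rangle.$$

Define
$$u_t=\mathrm E_\zeta\tilde u_t,\qquad r_t=\mathrm E_\zeta\tilde r_t=W_tu_t+W_t\xi_0,\qquad\bar r_t=\mathrm E[r_t\mid\mathcal T].$$
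By Jensen's inequality, $\|\bar r_t\|_*\le\lambda$. Put $D=T^{-1}\sum_t\mathrm E\,\tilde u_t^\top W_t\tilde u_t$, which is finite because $(0,0)$ is feasible in (2). As $b^*$ is deterministic,
$$D\le C(d\log H+\varepsilon^2)+4\sqrt d\,\max_m\Big(\frac1T\sum_t\mathrm E\|B_m^{1/2}\bar r_t\|^2\Big)^{1/2}. \tag{6}$$

*(c) The scores control the residuals.* We have
$$O_t=W_tu_t+\sqrt v\,\eta_t,\qquad O_t'=\xi_0+\sqrt v\,\eta_t', \tag{7}$$
where $\eta_t,\eta_t'$ are independent standard normal vectors given $\xi_0$ and the earlier rounds.

For fixed $A\succeq0$ and $x$, write $\langle Ax,\eta\rangle=\|Ax\|\gamma$ with $\gamma\sim N(0,1)$. Since $\|Ax\|^2\le\|A\|x^\top Ax$,
$$\big|(x+\sqrt v\eta)^\top A(x+\sqrt v\eta)-v\operatorname{tr}A-x^\top Ax\big|\le\frac{x^\top Ax}H+Hv\|A\|\gamma^2+v|\eta^\top A\eta-\operatorname{tr}A|.$$
Put
$$X_{t,m}=\|B_m^{1/2}W_tu_t\|^2+\|B_m^{1/2}W_t\xi_0\|^2,\qquad\pi_{t,m}=\operatorname{tr}(W_tB_mW_t).$$
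Applying the last inequality to both brackets in (3) gives
$$|\hat g_{t,m}-X_{t,m}+\pi_{t,m}|\le X_{t,m}/H+e_t\quad\text{for all }m. \tag{8}$$
Here (4) and (T3) yield
$$\mathrm Ee_t\le C\big(H^2vd/h+vd\sqrt{H/h}\big)\le Cd.$$

By Jensen's inequality and Lemma 8,
$$\begin{aligned}\mathrm E[X_{t,m}\mid\mathcal T]&\ge\|B_m^{1/2}W_t\mathrm E[u_t\mid\mathcal T]\|^2+\|B_m^{1/2}W_t\mathrm E[\xi_0\mid\mathcal T]\|^2+\pi_{t,m}-e'\\&\ge\tfrac12\|B_m^{1/2}\bar r_t\|^2+\pi_{t,m}-e'.\end{aligned}$$
The scores are $\mathcal T$-measurable, and $\pi_{t,m}/H\le Cd$. Conditioning (8) on $\mathcal T$ therefore gives
$$\hat g_{t,m}\ge\tfrac14\|B_m^{1/2}\bar r_t\|^2-e_t''\quad\text{for all }m,$$
with $e_t''\ge0$ and $\mathrm Ee_t''\le Cd$. Since $\|\bar r_t\|_*^2\le\lambda^2$, the clipped scores satisfy
$$\|B_m^{1/2}\bar r_t\|^2\le4(g_{t,m}+e_t''),\qquad g_{t,m}\le\hat g_{t,m}+e_t''. \tag{9}$$

*(d) Regret.* We have $\log(1+x)\ge x/2$ on $[0,1]$. Comparing one unnormalized weight with their sum gives, for every $m$,
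$$\frac1T\sum_tg_{t,m}\le\frac{2\lambda^2\log M}T+\frac2T\sum_t\langle q_t,g_t\rangle\le2d+\frac2T\sum_t\langle q_t,g_t\rangle.$$
Note that $W_tB_{q_t}W_t\preceq W_t$. By (8), (9) and Lemma 7(ii),
$$\mathrm E\langle q_t,g_t\rangle\le2\,\mathrm E\,u_t^\top W_tu_t+Cd\le2\,\mathrm E\,\tilde u_t^\top W_t\tilde u_t+Cd.$$
The first inequality in (9) now gives $T^{-1}\sum_t\mathrm E\|B_m^{1/2}\bar r_t\|^2\le C(D+d)$ for every $m$. Substituting into (6) and solving for $D$,
$$D\le C(d\log H+\varepsilon^2).$$

*(e) Refitting.* Since $dB_q\preceq PG_qP$, Lemma 4(i) shows that $\Pi_t$ has rank at most $d$. Also $I-\Pi_t\preceq2W_t$ on $V$, and $Y_1$ is independent of $\Pi_t$. Thus $\mathrm E\|\theta_V-P_V\theta\|^2\le2D+d$. The ball in Step 3 contains $P_V\theta_0$, and $\dim E\le2d$. It follows that
$$\mathrm E\|\hat\theta_d-\theta\|^2\le C(d\log H+\varepsilon^2). \tag{10}$$

*(f) Simulation error.* The map $\psi_q$ is a proximal map for the norm $\|W_q^{1/2}\cdot\|$. Hence $y\mapsto W_q\psi_q(y)$ is $1$-Lipschitz. Replacing $\bar\psi_{q_t}$ by its sample average shifts the mean of $O_t$ by a vector whose mean squared norm is at most $(Td)^{-2}$.

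Given $Y_0$ and the earlier rounds, the law of $O_t$ thus changes by at most $1/(Td)$ in total variation. The law of $(Y_0,\mathcal T)$ changes by at most $1/d$. By Lemma 5, the ball in Step 3 has squared diameter at most $Cd^2$. The expected squared distance from the projected $\theta_V$ to $P_V\theta_0$ therefore changes by at most $Cd$. So (10) holds for the actual algorithm.

*(g) Selection.* If the admissible value exceeds $2n$, let $d$ instead be the largest candidate. Then $\hat\theta_d=Y_1$, so (10) and $d\le C\mathfrak R$ still hold.

Condition on the candidates. Write $\langle Y_2-\theta,\hat\theta_j-\hat\theta_d\rangle=\gamma_j\|\hat\theta_j-\hat\theta_d\|$ with $\gamma_j\sim N(0,1)$. The selected index $j$ satisfies
$$\|\hat\theta_j-\theta\|^2+j\le\|\hat\theta_d-\theta\|^2+d+\tfrac14\|\hat\theta_j-\hat\theta_d\|^2+4\gamma_j^2.$$
Since $\sum_{j\ge1}\mathrm E(4\gamma_j^2-j)_+\le C$, we get
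$$\mathrm E\|\hat\theta-\theta\|^2\le3\,\mathrm E\|\hat\theta_d-\theta\|^2+2d+C.$$
Finally, $d\le C\mathfrak R$ and $\log H\le C\log\log(M+15)$. ∎

**Proof (Proposition 2).** Give the kernels mutually orthogonal ranges. Let each $G_m$ be the direct sum of the blocks $(d^2/s)I_s$, where $s$ runs over the powers of two in $[\sqrt d,d/2]$.

Consider the estimator that keeps a block of $Y$ if its norm exceeds $3\sqrt s$, and otherwise sets it to zero. If the noise in the block has norm at most $2\sqrt s$, the loss is at most $25\min\{\|\theta_{\rm block}\|^2,s\}$. The opposite event contributes at most $Cse^{-s/4}$ to the risk, and these terms sum to $O(1)$. For $\theta=\sum_mG_m^{1/2}z_m\in\mathcal K$,
$$\sum_m\sum_s\min\{\|z_m\|^2d^2/s,\ s\}\le4d\sum_m\|z_m\|\le4d.$$
Hence $\mathfrak R\le Cd$.

The vector $x=M^{-1}\sum_mG_m\xi/\|G_m^{1/2}\xi\|$ lies in $\mathcal K$ and satisfies $\|x\|^2\le d^2/M=1$. Moreover,
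$$\mathrm E\langle x,\xi\rangle=\mathrm E\|G_1^{1/2}\xi\|\ge c\sqrt{\operatorname{tr}G_1}\ge cd\sqrt{\log d}.\qquad∎$$

**Proof (Theorem 3).** The first inequality holds by inclusion. For the second, (5) lets us assume $\mathfrak R_1\ge c$. Choose $d\le C\mathfrak R_1$ as in Lemma 4(i), run Step 1, and let $\mathcal C=\operatorname{conv}\bigcup_m\mathcal E(A_m+dB_m)$.

By Lemma 5, the matrices $A_m+dB_m$ have norm at most $Cd^2$ and trace at most $CHd^2$. Thus (T1) gives $w(\mathcal C)\le Cd\sqrt H$. For $\theta\in\mathcal K$ there is $x_0\in\mathcal C$ with $\|x_0-P\theta\|^2\le Cd$. The projection $\hat x$ of $PY$ onto $\mathcal C$ satisfies
$$\|\hat x-P\theta\|^2\le\|x_0-P\theta\|^2+2\langle Y-\theta,\hat x-x_0\rangle.$$
Hence $P_EY+\hat x$ has risk at most $Cd\sqrt H$.

For sharpness, take $\sigma=1$, $n=M$ and $G_m=a^2e_me_m^\top$ with $a^2=\log M$. Fano's inequality for the points $ae_m/2$ gives $\mathfrak R\ge ca^2$. Every $G_p$ has trace $a^2$, so proj$\!$ection onto its top $\lceil a\rceil$ eigenvectors has risk at most $2a+1$ on $\mathcal E(G_p)$. ∎

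## Appendix B: Proofs of Lemmas 4, 5, 7 and 8

**Proof (Lemma 4).** (i) If $\mu_d(G_p)>d$, then $\mathcal E(G_p)$ contains an isometric copy of $\{\pm1\}^d$. The uniform prior on this set has Bayes risk at least $cd$. This is impossible for large $C_1$.

(ii) We adapt the covering argument of Ruzsa (1999). Let $d_0=\max\{1,\mathfrak R\}$ and $\delta_0=4\sqrt{d_0}$. A $\delta_0$-separated subset of $\mathcal K$ with diameter at most $10\delta_0$ has at most $e^{Cd_0}$ points. Otherwise Fano's inequality would give $\mathfrak R\ge\delta_0^2/8=2d_0$. Thus
$$\mathcal N(\mathcal K,\delta_0)\le e^{Cd_0}\mathcal N(\mathcal K,5\delta_0).$$

Let $\mathcal U$ be a largest $5\delta_0$-separated subset of $\mathcal K$. Choose a maximal $\mathcal F\subset\mathcal K$ for which the points $\frac45f+\frac15u$, with $f\in\mathcal F$ and $u\in\mathcal U$, are distinct and $\delta_0$-separated. Then $|\mathcal F|\le e^{Cd_0}$. By maximality, every $x\in\mathcal K$ satisfies $\|\frac45(x-f)+\frac15(u-u')\|\le\delta_0$ for some $f,u,u'$. Therefore
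$$\mathcal K\subset\mathcal F+\tfrac12\mathcal K+\tfrac54\delta_0\mathbb B.$$
Apply $L$ and iterate. For $\mathcal C=L\mathcal K$ and every $j\ge1$, we get
$$\mathcal C\subset\mathcal F_j+2^{-j}\mathcal C+10\delta_0\mathbb B,\qquad|\mathcal F_j|\le e^{Cjd_0}.$$
Take $\delta\ge40\delta_0$ and $j=\lceil\log_2(4\alpha)\rceil$. Then $|\mathcal F_j|\,\mathcal N(\mathcal C,\alpha\delta)$ balls of radius $\delta/2$ cover $\mathcal C$, so
$$\mathcal N(\mathcal C,\delta)\le(2\alpha)^{Cd_0}\mathcal N(\mathcal C,\alpha\delta). \tag{11}$$

Now let $\delta\ge80\delta_0$, and let $S\subset\mathcal C$ be $\delta$-separated with diameter at most $\alpha\delta$. Let $S'$ be a largest $(\alpha+1)\delta$-separated subset of $\mathcal C$. As in Lemma 10 of Artstein et al. (2004), the set $(S+S')/2\subset\mathcal C$ has $|S||S'|$ points and is $\delta/2$-separated. By (11), $|S|\le(2\alpha)^{Cd_0}$. The claim follows for large $C_1$. ∎

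**Proof (Lemma 5).** First, $PG_mP\preceq MPG_{p_0}P\preceq Md\,I$.

Next fix $m$ and $i\le d$ with $\mu_{i,m}>0$, and put $\tau=i/(2d)$. Let $p$ be the final vector of Step 1, and let $G^-$ retain the top $2d-i$ eigenvalues of $G_p$. Put $L=G_m^{1/2}U$, where the columns of $U$ are the top $i$ right singular vectors of $PG_m^{1/2}$. Then $LL^\top\preceq G_m$ and $L^\top PL\succeq\mu_{i,m}I_i$.

Set $J=I+(1-\tau)G^-/d$. Since $\mu_d(G_p)\le d$, we have $J^{-1}\succeq P/2$ and
$$\log\det J\ge F(p)-i\log2+2d\log(1-\tau)\ge F(p)-3i.$$
The matrix $(1-\tau)G^-+\tau LL^\top$ has rank at most $2d$ and is dominated by $G_{(1-\tau)p+\tau e_m}$. The stopping rule therefore gives
$$\begin{aligned}F(p)+1&\ge\log\det\Big(J+\frac\tau dLL^\top\Big)\\&=\log\det J+\log\det\Big(I_i+\frac\tau dL^\top J^{-1}L\Big)\ge F(p)-3i+i\log\frac{\tau\mu_{i,m}}{2d}.\end{aligned}$$
Hence $\mu_{i,m}\le4e^4d^2/i$. ∎

**Proof (Lemma 7).** We first reduce to finitely many weights by Maurey's sampling method (Pisier, 1981).

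Suppose $d>h$, and let $s=\max\{1,\lceil H^2\max_m\|B_m\|\rceil\}$. For $q\in\bar\Delta$, let $q'$ be the average of $s$ independent draws from $\{0,e_1,\dots,e_M\}$ with mean $q$. Its possible values form a set $\Delta_0$, and (4) gives
$$\log(2|\Delta_0|)\le CH^{-12}d.$$
With $\Gamma=B_{q'}-B_q$, the resolvent identity reads
$$W_{q'}=W_q-W_q\Gamma W_q+W_q\Gamma W_{q'}\Gamma W_q.$$
Also $\mathrm E\Gamma=0$ and $\mathrm E\Gamma^2\preceq s^{-1}\sum_mq_mB_m^2\preceq H^{-2}B_q$. Hence
$$\mathrm EW_{q'}=W_q+R_q,\qquad0\preceq R_q\preceq H^{-2}W_qB_qW_q. \tag{12}$$
In particular, $R_q\preceq H^{-2}W_q$ and $R_q\preceq H^{-2}B_q$. If $d\le h$, all $B_m$ vanish, and (12) holds with $\Delta_0=\{0\}$.

(i) Fix $W=W_q$ with $q\in\Delta_0$. We have $\mathcal A\subset\operatorname{conv}S$ for a symmetric set $S\subset2P\mathcal K$ of radius at most $Cd$.

- If $d\ge\log M$, take $S=S_0$, for which $\log|S|\le C\min\{h,d\}$.
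- If $d<\log M$, take $S=\pm S_1$. Lemma 4(ii) gives $\log|S|\le Cd\log(2d)$.

In both cases $\operatorname{conv}(2WS)\subset4WP\mathcal K$ is $d$-small and contains $W\mathcal A-W\mathcal A$. Subtracting a point of the intersection and applying Lemma 6, we get
$$w\big((W\mathcal A+y)\cap\rho\mathbb B\big)\le C(\rho\sqrt d+d\log H) \tag{13}$$
for every $y$ and $\rho$ for which the intersection is nonempty.

Let $\mathcal D=\{b:\|b\|_B\le1\}$. By (4) and (T2), $w(W\mathcal D)\le C\sqrt{Hd}$. For $\rho,\beta>0$ define
$$Z(\rho,\beta)=\sup\{\langle\xi,Wx\rangle:x=a+b-z,\ a\in\mathcal A,\ \|b\|_B\le\beta,\ \|Wx\|\le\rho\}.$$
We ignore pairs $(\rho,\beta)$ for which this set is empty.

By (T2), the set $\beta W\mathcal D$ has a $\rho$-net $y_1,\dots,y_N$ with $\rho\sqrt{\log N}\le C\beta\sqrt{Hd}$. Choosing the net point $y_j$ nearest to $Wb$, write
$$Wx=\big(W(a-z)+y_j\big)+(Wb-y_j).$$
The first term has norm at most $2\rho$, and the second lies in $2\beta W\mathcal D$. By (13) and (T1),
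$$\mathrm EZ(\rho,\beta)\le C\big(\rho\sqrt d+d\log H+\beta\sqrt{Hd}\big).$$

Apply Gaussian concentration and a union bound. For $u\ge0$, with probability at least $1-Ce^{-u}$, the following holds for all $q\in\Delta_0$ and all integers $i,j\ge1$:
$$\begin{aligned}Z\big(i\sqrt d,\ j\sqrt d/H\big)&\le C\Big(id+d\log H+\frac{jd}{\sqrt H}+i\sqrt{d(d+u+\log(ij))}\Big)\\&\le\tfrac1{16}(i-1)^2d+(j-1)d+C(d\log H+u).\end{aligned}$$
The last step uses Young's inequality and a sufficiently large $H_0$. For given $(a,b)$, choose the smallest $i,j$ that satisfy the constraints. We conclude that
$$\langle\xi,W_qx\rangle\le\tfrac1{16}x^\top W_qx+\lambda\|b\|_B+\Xi_0\qquad(q\in\Delta_0),$$
where $\Xi_0\ge0$ and $\mathrm E\Xi_0\le Cd\log H$.

For general $q$, average this inequality over $q'$. By (12), $x^\top R_qx\le x^\top W_qx$ and
$$|\langle\xi,R_qx\rangle|\le\tfrac18x^\top W_qx+2H^{-4}\|\xi\|_*^2.$$
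So (i) holds with $\Xi=\Xi_0+2H^{-4}\|\xi\|_*^2$.

(ii) We may assume $d>h$. Put $N(q)=\xi^\top(I-W_q)\xi$ and $\bar N(q)=\operatorname{tr}(I-W_q)$. We have $\|I-W_q\|\le1$ and $\|I-W_q\|_F^2\le\operatorname{tr}B_q\le CHd$. Thus (T3) on $\Delta_0$, followed by (12) and (4), gives
$$\mathrm E\sup_{q\in\bar\Delta}|N(q)-\bar N(q)|\le CH^{-5}d+CH^{-2}\cdot Hd\le Cd/H. \tag{14}$$

The function $\alpha\mapsto N(\alpha q)$ is concave, and its derivative at $1$ is $\xi^\top W_qB_qW_q\xi$. With $\alpha=1-1/H$, this gives
$$\xi^\top W_qB_qW_q\xi\le H[N(q)-N(\alpha q)].$$
Diagonalizing $B_q$ shows that
$$H[\bar N(q)-\bar N(\alpha q)]\le\alpha^{-1}\operatorname{tr}(W_qB_qW_q)\le\operatorname{tr}(W_qB_qW_q)+Cd.$$
Combining these two inequalities with (14) proves (ii). ∎

**Proof (Lemma 8).** Work in $V$, and write $\theta$ for $P_V\theta$. Put
$$f_t(x)=W_t\big(\theta-\bar\psi_{q_t}(\theta+x)\big).$$
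This function is determined by the earlier rounds. It has the form $f_t(x)=\mathrm E_\zeta\tilde f_t(x+\zeta)$, where $\tilde f_t$ is $1$-Lipschitz because $\psi_{q_t}$ is a proximal map for $\|W_t^{1/2}\cdot\|$. So $f_t$ is smooth, and its Jacobian $J_t$ has norm at most $1$.

Let $\tilde J_t$ be the almost everywhere defined Jacobian of $\tilde f_t$. For a unit vector $y$, Gaussian integration by parts gives
$$\nabla^2f_{t,i}(x)\,y=\mathrm E_\zeta\big[(\tilde J_t(x+\zeta)y)_i\,\zeta\big].$$
By Bessel's inequality, $\sum_i\|\nabla^2f_{t,i}(x)y\|^2\le\mathrm E_\zeta\|\tilde J_t(x+\zeta)y\|^2\le1$. That is,
$$\sum_i\big(\nabla^2f_{t,i}(x)\big)^2\preceq I. \tag{15}$$

By (7), the conditional density of $\xi_0$ given $\mathcal T$ is proportional to $e^{-U(x)}$, where
$$U(x)=\frac{\|x\|^2}2+\frac1{2v}\sum_t\big(\|O_t-f_t(x)\|^2+\|O_t'-x\|^2\big).$$
This density has Gaussian tails, and the derivatives of $U$ grow at most polynomially. We may therefore integrate by parts, as in the proof of the Cramér–Rao inequality. For $y=\xi_0-\mathrm E[\xi_0\mid\mathcal T]-\nabla U(\xi_0)$ this gives
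$$0\preceq\mathrm E[yy^\top\mid\mathcal T]=\Sigma-2I+\mathrm E[\nabla^2U(\xi_0)\mid\mathcal T].$$
Moreover,
$$\nabla^2U(\xi_0)=I+\frac1v\sum_t(J_t^\top J_t+I)+Z,\qquad Z=-\frac1{\sqrt v}\sum_{t,i}\eta_{t,i}\nabla^2f_{t,i}(\xi_0).$$
Consequently,
$$I-\Sigma\preceq\frac{2T}vI+\mathrm E[Z\mid\mathcal T]. \tag{16}$$

Apply (T4) and (15) for $t=T,T-1,\dots,1$, each time conditioning on $\xi_0$ and the earlier rounds. Since $\dim V\le Md$,
$$\mathrm E\operatorname{tr}e^{sZ}\le Md\,e^{s^2T/(2v)}.$$
Take $s=H^3$ and use $x_+\le e^{sx}$. Then
$$\mathrm E\operatorname{tr}(Z-I/H)_+\le Md\,e^{-H^2/2}\le d/M.$$

For $A=W_tB_mW_t$, (4) gives $\operatorname{tr}A\le CHd$ and $\|A\|\le CM$. Since $2T/v\le1/H$, (16) implies
$$\begin{aligned}\operatorname{tr}\big(A(I-\Sigma)\big)&\le\frac2H\operatorname{tr}A+\|A\|\,\mathrm E[\operatorname{tr}(Z-I/H)_+\mid\mathcal T]\\&\le Cd+CM\,\mathrm E[\operatorname{tr}(Z-I/H)_+\mid\mathcal T].\end{aligned}$$
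Take the last expression as $e'$. ∎

## Appendix C: Proof of Lemma 6

We construct an almost additive functional and evaluate it along dyadic averages. The logarithmic accumulation of errors is the same as for the quasi-linear maps of Kalton (1978).

Write $\operatorname{Ent}$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information. For a discrete random variable $\Omega$ coupled with a standard normal $\xi$,
$$|\mathrm E\langle f(\Omega),\xi\rangle|\le\sqrt{2I(\Omega;\xi)\,\mathrm E\|f(\Omega)\|^2}. \tag{17}$$
Indeed, a law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $N(0,I)$. Apply this to the law of $\xi$ given $\Omega$, and use Cauchy–Schwarz (cf. Russo and Zou, 2016).

Put $\delta=\sqrt d$. Let $\mathcal Z$ be a largest $\delta$-separated subset of $\mathcal C$, and let $Q:\mathcal C\to\mathcal Z$ be a nearest-point map. Thus $\|Q(x)-x\|\le\delta$. Let $\mathcal U$ be a largest $2\delta$-separated subset of $\mathcal C/4$. Then $|\mathcal U|=\mathcal N(\mathcal C,8\delta)$, and $d$-smallness gives
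$$|\mathcal Z|\le32^d|\mathcal U|.$$
For each $x\in\mathcal C/4$, the map $u\mapsto Q(x+u)$ is injective on $\mathcal U$.

Let $U,U'$ be independent and uniform on $\mathcal U$, and independent of everything else. For a random $X\in\mathcal C/4$ coupled with $\xi$, define
$$\Phi(X)=\mathrm E\langle Q(X+U),\xi\rangle.$$
Note that $\Phi(0)=0$.

*(Step 1)* We show that, if $X$, $X'$ and $X+X'$ take values in $\mathcal C/4$, then
$$|\Phi(X+X')-\Phi(X)-\Phi(X')|\le Cd. \tag{18}$$
Let $\Omega=(Z_1,Z_2,Z_3)$, where
$$Z_1=Q(X+U),\quad Z_2=Q(X'+U'),\quad Z_3=Q(X+X'+U+U').$$
We have $\|Z_3-Z_1-Z_2\|\le3\delta$. So $Z_3$ has at most $12^d$ possible values given $Z_1,Z_2$, and
$$\operatorname{Ent}(\Omega)\le2\log|\mathcal Z|+d\log12.$$
Injectivity gives $\operatorname{Ent}(\Omega\mid\xi,X,X')\ge2\log|\mathcal U|$. Hence $I(\Omega;\xi)\le Cd$, and (17) yields
$$|\mathrm E\langle Z_3,\xi\rangle-\Phi(X)-\Phi(X')|\le Cd.$$
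The pair $(X+X',0)$ has the same $Z_3$. Subtracting the two bounds proves (18).

*(Step 2)* We show that
$$|\Phi(X)|\le C\big(d+\sqrt{d\,\mathrm E\|X\|^2}\big). \tag{19}$$
First suppose $\mathrm E\|X\|^2\le d$. Let $J=\lceil\|X\|/\delta\rceil$, so that $\mathrm EJ\le2$ and $\operatorname{Ent}(J)\le C$. Given $U$ and $J$, the point $Q(X+U)$ has at most $(4J+4)^d$ possible values. Thus $\Omega=(U,Q(X+U))$ satisfies
$$I(\Omega;\xi)\le\operatorname{Ent}(Q(X+U)\mid U)\le Cd.$$
Applying (17) to $Q(X+U)-U$ gives $|\Phi(X)|\le Cd$.

In general, (18) gives $|\Phi(X)|\le2|\Phi(X/2)|+Cd$. Halving until the second moment is at most $d$ proves (19).

*(Step 3)* Let $x(\xi)$ be a measurable maximizer of $\langle\xi,x\rangle$ over $\mathcal C\cap\rho\mathbb B$. Given $\xi$, draw $V_1,V_2,\dots\in S$ independently from a distribution with mean $x(\xi)$. Put $X_s=(4s)^{-1}\sum_{i\le s}V_i$. Then
$$\mathrm E\langle X_s,\xi\rangle=\tfrac14w(\mathcal C\cap\rho\mathbb B),\qquad\mathrm E\|X_s\|^2\le\rho^2+R^2/s.$$
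Both $X_s$ and $X_{2s}$ are sums of two vectors that each have the same joint law with $\xi$ as $X_s/2$. Two applications of (18) give
$$|\Phi(X_{2s})-\Phi(X_s)|\le Cd.$$

Let $s_0$ be the largest power of two not exceeding $\max\{1,d/\log N\}$. Let $s_1$ be the smallest power of two that is at least $\max\{s_0,R^2/d\}$. Then $s_1/s_0\le\max\{1,4R^2\log N/d^2\}$.

The vector $X_{s_0}$ takes at most $N^{s_0}$ values, so $I((X_{s_0},U);\xi)\le s_0\log N$. Apply (17) to $X_{s_0}+U-Q(X_{s_0}+U)$, whose norm is at most $\sqrt d$. We obtain
$$\begin{aligned}\tfrac14w(\mathcal C\cap\rho\mathbb B)&\le\Phi(X_{s_0})+\sqrt{2ds_0\log N}\\&\le\Phi(X_{s_1})+Cd\log(2s_1/s_0)+C\sqrt{d\log N}.\end{aligned}$$
By (19), $\Phi(X_{s_1})\le C(d+\rho\sqrt d)$. This proves the lemma. ∎
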